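\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,fullpage}
\usepackage{enumerate}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{Weighted Low-Rank Approximation on Random Patterns: A Threshold for Open Sets of Unsolvable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, in every fixed rank $k\geq 2$, the real weighted low-rank approximation problem on a random pattern has, with high probability, no solution for a nonempty open set of data. This holds for $m\times n$ matrices of bounded aspect ratio whose entries are observed independently with probability $p$, provided that $np\to\infty$ and $p$ stays away from $1$. The order $1/n$ is optimal. We apply the construction to find an open set of Gaussian models, with entries missing completely at random according to suitable laws, in which least-squares principal component analysis has no solution with probability tending to one as the sample grows.
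\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

\subsection{Existence of Weighted Low-Rank Approximations}
Write $[n]=\{1,\dots,n\}$. Let $A=[a_{i,j}]\in\R^{m\times n}$ be a matrix of data and $W=[w_{i,j}]$ a matrix of non-negative weights. The support $\Omega\subset[m]\times[n]$ of $W$ is called the \emph{pattern}, and its elements are the \emph{observed entries}. The following problem goes back at least to \cite{GZ}.

\begin{problem}[The Weighted Low-Rank Approximation Problem]\label{prob-WLRA}
Minimize $\hat F(P)=\sum_{i,j}w_{i,j}(a_{i,j}-p_{i,j})^2$ over all $P=[p_{i,j}]\in\R^{m\times n}$ with $\rank P\leq k$.
\end{problem}

We call $A$ \emph{unsolvable} if the infimum is not attained. In \cite{YXW}, Yang, Xu and Wu add a penalty $\lambda\|P\|_F^2$ to $\hat F$ and use it to confine an adaptive stochastic gradient descent to a compact set. Their admissible learning rates tend to $0$ with $\lambda$. One would like to know whether the penalty can be dropped, at least for almost all data on a typical pattern. For that, the unpenalized problem should have a solution.

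Unsolvable data were exhibited by Gillis and Glineur \cite[Example 2]{GG} and by Tanner, Thompson and Vary \cite{TTV}. In those examples the infimum is $0$. Unsolvable data with infimum $0$ form a null set, since they lie in the frontier of a semialgebraic set. Over $\mathbb{C}$, Qi, Micha{\l}ek and Lim \cite[Corollary 4.6]{QML} proved a theorem that gives a solution for almost all data, on every pattern and in every rank. For real tensors, in contrast, de Silva and Lim \cite{dSL} found open sets with no best low-rank approximation. These results do not say what happens for real matrices when the pattern or the sample is random.

\subsection{Overview and Main Contributions}
Fix a rank $k\geq2$. Theorem \ref{thm-main} locates the threshold at which existence for almost all data breaks down. Let $m$ and $n$ be comparable, and observe each entry independently with a probability $p$ bounded away from $1$. If $(m+n)p\leq\frac12$, then with high probability almost all data are solvable. On the other hand, with probability at least $1-Ce^{-cnp}$, \emph{every} choice of positive weights on the pattern has a nonempty open set of unsolvable data. The closure of this set contains every matrix of rank at most $k$ that vanishes on a certain set of columns. When $p$ is small, these columns can be taken to be a small fraction of all columns. So the failure occurs arbitrarily close to exactly low-rank data.

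Theorem \ref{thm-PCA} makes the data random as well. The rows are independent Gaussian vectors of a fixed, sufficiently large dimension, and their observed coordinates are drawn independently of their values. For a nonempty open set of covariances and missingness laws, the probability that a solution exists decays exponentially in the number of rows. For independent standard Gaussian entries deleted independently, the probability that no solution exists stays bounded away from $0$ as the number of rows grows. In Section \ref{sec-SGD}, we show that, for unsolvable data and $\lambda=0$, no confinement in the sense of \cite{YXW} can enclose a nearly optimal point.

The basic mechanism is that the tip of a real cusp is the nearest point of the curve to an open set of points. It is used in \cite[Section 4]{QML} to explain the difference between $\R$ and $\mathbb{C}$. To make it work on a random pattern, we have to resolve three issues:
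\begin{enumerate}
\item The cusp must be forced by conditions that survive perturbation of the data. We encode multiplication in a configuration of vectors, in the spirit of von Staudt and Mn\"ev \cite{Mnev}, but we multiply orders of magnitude instead of numbers. See Lemma \ref{lemma-cusp}.
\item A random pattern has many observed entries that we did not ask for. If one of them depends linearly on the parameter of the cusp, then the cusp is smoothed out. An arithmetic property of our exponents excludes this. See Lemma \ref{lemma-gap}.
\item A sparse random pattern contains no fixed subgraph with more edges than vertices. We therefore build the configuration out of large rigid blocks, kept away from poorly observed rows. See Proposition \ref{prop-random}.
\end{enumerate}

The results have limits. Theorem \ref{thm-main} gives no useful lower bound on the measure of the open set. The missingness laws in the first part of Theorem \ref{thm-PCA} are designed for the purpose. We make no claim that nonexistence is likely for nearly square matrices with Gaussian noise and independently deleted entries.

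\section{A Nonexistence Theorem}\label{sec-main}

\subsection{Relevant Concepts}
Let $\pi:\R^{m\times n}\to\R^\Omega$ be the restriction to the observed entries, and set $\cY=\{\pi(P)~|~\rank P\leq k\}$. Solving Problem \ref{prob-WLRA} amounts to finding a point of $\cY$ nearest to $\pi(A)$ for the inner product defined by $W$. We write $P=UV^T$ and denote the rows of $U$ and $V$ by $u_i,v_j\in\R^k$, so that $p_{i,j}=\langle u_i,v_j\rangle$. The standard basis of $\R^k$ is $\be_1,\dots,\be_k$. \emph{Generic} means outside the zero set of a nonzero polynomial.

\begin{definition}\label{def-wall}
A point $y\in\overline{\cY}$ is a \emph{wall} if there are a smooth function $h$ near $y$ with $h(y)=0$ and a constant $C$ such that, for every $z\in\cY$ sufficiently close to $y$,
\begin{itemize}
\item $h(z)>0$,
\item there is a $z'\in\overline{\cY}$ with $h(z')=0$ and $\|z-z'\|\leq Ch(z)$.
\end{itemize}
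\end{definition}

This notion does not depend on the choice of norm.

\begin{lemma}\label{lemma-wall}
For any inner product on $\R^\Omega$, every neighborhood of a wall contains an open ball of points that have no nearest point in $\cY$.
\end{lemma}

\begin{proof}
Let $g=\nabla h(y)$. Since $h>0$ on $\cY$ near $y$, Taylor's Theorem gives a $K>0$ with $\langle g,z-y\rangle\geq-K\|z-y\|^2$ for $z\in\cY$ near $y$. After enlarging $K$, this holds for all $z\in\cY$. Fix any $0<s\leq\frac1{4K}$, and let $\|a-(y-sg)\|<\delta$. For $z\in\cY$,
\[
\|z-a\|^2-\|y-a\|^2=\|z-y\|^2+2\langle z-y,y-a\rangle\geq\tfrac12\|z-y\|^2-2\delta\|z-y\|.
\]
Suppose that $z$ is nearest to $a$. Since $y\in\overline{\cY}$, the left side is at most $0$, so $\|z-y\|\leq4\delta$. For small $\delta$, take $z'$ as in Definition \ref{def-wall}. Then $\|z'-y\|=O(\delta)$ and $\langle g,z-z'\rangle=h(z)+O(\delta)\|z-z'\|$. Hence
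\[
\|z-a\|^2-\|z'-a\|^2=\langle z-z',z+z'-2a\rangle=(2s+O(\delta))\,h(z).
\]
This is positive for small $\delta$, which contradicts $z'\in\overline{\cY}$.
\end{proof}

\begin{definition}\label{def-rigid}
A pattern on $I\times J$, where $|I|,|J|\geq k$, \emph{recovers} a matrix $M$ of rank $k$ if there is a smooth map $\psi$ on an open neighborhood of $\pi(M)$ such that $\psi(\pi(P))=P$ whenever $\rank P\leq k$ and $\pi(P)$ lies in that neighborhood. The recovered matrices form an open subset of the manifold of matrices of rank $k$. The pattern is \emph{rigid} if this subset is dense.
\end{definition}

\begin{lemma}\label{lemma-extension}
Suppose that a pattern recovers $M=UV^T$ and that any $k$ rows of $U$ are independent. If we append a column with at least $k$ observed entries, then the new pattern recovers $[M,Uv]$ for every $v\in\R^k$. Consequently, appending a row or a column with at least $k$ observed entries preserves rigidity.
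\end{lemma}

\begin{proof}
Let $[P,p]$ have rank at most $k$ and observed entries close to those of $[M,Uv]$. Then $P=\psi(\pi(P))$ is close to $M$ and has rank $k$. So $p$ lies in the column space of $P$. By Cramer's Rule, $p$ is a smooth function of $P$ and $k$ of the observed entries of $p$.
\end{proof}

The next lemma adapts two ideas from rigidity theory. The use of stresses to prove uniqueness comes from \cite{Connelly,GHT}; see \cite{SC,KTT} for matrix completion. Placing each class of a partition at a single point is the idea behind rigid partitions; see \cite{KLM}.

\begin{lemma}\label{lemma-rigid}
Assume that:
\begin{enumerate}
\item $I$ is partitioned into sets $R_1,\dots,R_k$ of size at least $2$, and $J$ into sets $J_{a,g}$, where $1\leq a\leq k$ and $0\leq g\leq k$.
\item Each column in $J_{a,g}$ has exactly two observed entries in $R_a$ and exactly one in each other $R_{a'}$.
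\item The columns in $J_{a,g}$, viewed as edges on $R_a$, form a connected multigraph for every $(a,g)$.
\end{enumerate}
Then the pattern is rigid.
\end{lemma}

\begin{proof}
Let $\mu(U,V)=\pi(UV^T)$ and $d=k(|I|+|J|-k)$. The matrices of rank at most $k$ form a set of dimension $d$, so $\rank d\mu\leq d$ everywhere. A \emph{stress} at $(U,V)$ is a matrix $\omega$, supported on the pattern, that is orthogonal to the image of $d\mu$. Equivalently, $\omega V=0$ and $\omega^TU=0$. Let $\mathcal K(U,V)\subset\R^I$ be the intersection of the kernels of all such $\omega^T$. It contains the column space of $U$.

Consider the point where $u_i=\be_a$ for $i\in R_a$ and $v_j=\be_{\max\{g,1\}}$ for $j\in J_{a,g}$. Let $(\dot U,\dot V)\in\ker d\mu$ there. A column in $J_{a,g}$ with $g\geq1$ that joins $i$ and $i'$ forces $\dot u_i$ and $\dot u_{i'}$ to have the same $g$th coordinate. So $\dot u_i$ is constant on each $R_a$. Also, $\dot U$ determines $\dot V$ by (2). Thus $\dim\ker d\mu\leq k^2$, and $\rank d\mu=d$ at this point. Each edge of $J_{a,1}$ closes up to a cycle with a path in $J_{a,0}$. Alternating signs on the corresponding observed entries define a stress. Hence the vectors of $\mathcal K$ are constant on each $R_a$, and $\dim\mathcal K=k$ at this point.

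On the Zariski open set where $\rank d\mu=d$, the orthogonal projection onto the space of stresses is a rational function of $(U,V)$ without poles. So, for generic $(U,V)$, we have $\rank d\mu=d$ and $\mathcal K(U,V)$ is the column space of $U$. We may further assume that any $k$ rows of $U$ are independent, and that $y=\mu(U,V)$ is a nonsingular point of the Zariski closure of the image of $\mu$. The tangent space at $y$ is then the image of $d\mu$ at $(U,V)$. If also $\mu(U',V')=y$, this space contains the image of $d\mu$ at $(U',V')$. So the columns of $U'$ lie in $\mathcal K(U,V)$. Since every column has at least $k$ observed entries, $U'V'^T=UV^T$. That is, $M=UV^T$ is the only completion of $y$ of rank at most $k$.

The semialgebraic set $\{(P/(1+\|P\|_F),\pi(P))~|~\rank P\leq k\}$ has dimension $d$, so its frontier has smaller dimension \cite[Proposition 2.8.13]{BCR}. Hence the limits of $\pi(P)$ along sequences with $\rank P\leq k$ and $\|P\|_F\to\infty$ lie in a semialgebraic set of dimension less than $d$. For generic $(U,V)$, the point $y$ avoids this set. Together with uniqueness, this shows that $\pi(P)\to y$ and $\rank P\leq k$ imply $P\to M$. Finally, $\pi$ is an immersion on the manifold of matrices of rank $k$ near $M$, so it has a smooth local left inverse.
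\end{proof}

\subsection{The Nonexistence Theorem}
Denote by $\mathcal U_W\subset\R^{m\times n}$ the interior of the set of unsolvable data for the weights $W$.

\begin{theorem}\label{thm-main}
Assume that:
\begin{enumerate}
\item $k\geq2$ and $0<\ve<1$ are fixed.
\item $\ve n\leq m\leq n/\ve$ and $0<p\leq1-\ve$.
\item $\Omega$ contains each element of $[m]\times[n]$ independently with probability $p$.
\end{enumerate}
Then there are constants $c,C>0$, depending only on $k$ and $\ve$, such that:
\begin{itemize}
\item With probability at least $1-Ce^{-cnp}$, there is a set $J^\ast$ of at most $(\ve+Cp)n$ columns with the following property. For every $W$ with support $\Omega$, the open set $\mathcal U_W$ is nonempty, and its closure contains every matrix of rank at most $k$ that vanishes on the columns in $J^\ast$.
\item If $(m+n)p\leq\frac12$, then, with probability tending to $1$ as $n\to\infty$, the unsolvable data have Lebesgue measure zero for every $W$ with support $\Omega$.
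\end{itemize}
\end{theorem}

The proof occupies the rest of this section. We first describe a finite configuration of vectors. Its elements, called pins, will later be columns of the matrix.

\begin{definition}\label{def-pins}
A \emph{long staircase} with step $w$ has five levels, of \emph{types}
\[
(w,0),\quad(w,w),\quad(2w,w),\quad(2w,2w),\quad(3w,2w).
\]
A \emph{short staircase} has only the first three. Each level has a main \emph{pin}. Each level except the first also has a second pin of the same type, the \emph{twin} of the main pin. The main pins of the first and last levels are the \emph{foot} and the \emph{head}.

Take seven long staircases with steps $2\cdot3^j$, $0\leq j\leq6$, and one short staircase with step $q=3^7$. Add pins $e_0,e_1,\dots,e_k$, where $e_0$ has type $(0,0)$ and the others have no type. Let $o$ be the foot of type $(2,0)$. Form the following ordered triples:
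\begin{enumerate}[(T1)]
\item For the main pins $b,c$ of consecutive levels: $(e_2,b,c)$ if their types have the same first entry, and $(e_1,b,c)$ if they have the same second entry.
\item For the head $b$ of the staircase with step $2\cdot3^j$: $(e_2,b,c)$, where $c$ is the foot of the next long staircase if $j<6$, and the head of the short staircase if $j=6$.
\item For a main pin $b$ with twin $c$: $(e_2,b,c)$, $(e_1,b,c)$ and the \emph{slanted} triple $(a,b,c)$. Here $a=e_0$ if the two entries of the type of $b$ are equal, and $a$ is the foot of the staircase of $b$ otherwise.
\end{enumerate}
Number the triples $1,\dots,L$. If the $l$th triple is $(a,b,c)$, set $N_l=\{a,b,c,e_3,\dots,e_k\}$. Let $N_0$ be the set of all pins.
\end{definition}

A \emph{configuration} assigns to each pin $j$ a vector $v_j=(X_j,Y_j,Z_j)\in\R\times\R\times\R^{k-2}$, with $v_{e_s}=\be_s$ for $1\leq s\leq k$. Let $G_0$ be the $k\times k$ identity matrix. For the $l$th triple, let $G_l$ be the matrix with columns $v_a,v_b,\be_3,\dots,\be_k$. When $G_l$ is invertible, write
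\[
G_l^{-1}v_c=(\beta_l,\ \alpha_l,\ Z_c-\beta_lZ_a-\alpha_lZ_b).
\]
We are interested in the configurations $v(t,\varphi)$ in which a pin $j$ of type $(\xi_j,\zeta_j)$ has the vector
\begin{equation}\label{eq-model}
v_j(t,\varphi)=(x_jt^{\xi_j},\ y_jt^{\zeta_j},\ Z_j),\qquad x_o=1,
\end{equation}
where $\varphi$ collects all $x_j,y_j,Z_j$. We call $\varphi$ \emph{nondegenerate} if all $x_j,y_j$ are nonzero and $[ab]:=x_ay_b-x_by_a\neq0$ for all distinct pins $a,b$ that have a type. For such $\varphi$ and $t\neq0$, each $G_l$ is invertible, and
\begin{equation}\label{eq-alpha}
(\alpha_l,\beta_l)=\begin{cases}
(x_c/x_b,\ Y_c-\alpha_lY_b)&\text{if }a=e_2,\\
(y_c/y_b,\ X_c-\alpha_lX_b)&\text{if }a=e_1,\\
([ac]/[ab],\ t^{\zeta_b}[cb]/[ab])&\text{if the triple is slanted.}
\end{cases}
\end{equation}
The last line uses $\zeta_a=0$ and $\xi_a+\zeta_b=\xi_b$, which give $\det G_l=t^{\xi_b}[ab]$. Note that $\alpha_l$ never depends on $t$.

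The next lemma shows that \eqref{eq-model} is the only way to approach the limit $t=0$. In particular, $X_o$ must approach $0$ from above.

\begin{lemma}\label{lemma-cusp}
Let $\varphi^0$ be nondegenerate. Consider a sequence of configurations in which every $G_l$ is invertible, $v_j\to v_j(0,\varphi^0)$ for every pin $j$, and $\alpha_l\to\alpha_l(\varphi^0)$ for every $l\geq1$. Then all but finitely many of its terms have the form $v(t,\varphi)$, with $t\neq0$ and $(t,\varphi)\to(0,\varphi^0)$.
\end{lemma}

\begin{proof}
Set $\bar X_j=X_j/x_j^0$ and $\bar Y_j=Y_j/y_j^0$. Write $f\approx g$ if both sequences are eventually nonzero and $f/g\to1$. By assumption, $\bar X_{e_0}\approx\bar Y_{e_0}\approx1$, and $\bar Y_j\approx1$ for every foot $j$.

For a triple $(e_2,b,c)$, invertibility gives $X_b\neq0$, and $X_c=\alpha_lX_b$. So $\bar X_c\approx\bar X_b$. Likewise, a triple $(e_1,b,c)$ gives $\bar Y_c\approx\bar Y_b$. For a slanted triple, we have $X_c-\alpha_lX_b=\beta_lX_a$ and $Y_c-\alpha_lY_b=\beta_lY_a$. Therefore
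\[
(X_c/X_b-\alpha_l)\,X_bY_a=(Y_c/Y_b-\alpha_l)\,Y_bX_a.
\]
By (T3), the two factors in parentheses converge to their values at $v(1,\varphi^0)$. These values are nonzero, because $\beta_l\neq0$ there. Dividing by the same identity at $v(1,\varphi^0)$, we get $\bar X_b\approx\bar Y_b\bar X_a$.

Now climb a staircase whose foot has $\bar X=\sigma$, using (T1) and (T3) alternately. This shows that its pins of type $(iw,i'w)$ satisfy $\bar X\approx\sigma^i$ and $\bar Y\approx\sigma^{i'}$. By (T2), the foot of the staircase with step $2\cdot3^j$ has $\bar X\approx X_o^{3^j}$, and
\[
X_o^{\,q}\approx\sigma_\ast^2,
\]
where $\sigma_\ast$ is the value of $\bar X$ at the foot of the short staircase. Since $q$ is odd, $X_o$ is eventually positive. Let $t=\operatorname{sgn}(\sigma_\ast)\sqrt{X_o}$. Then $t\to0$ and $\sigma_\ast\approx t^q$. It follows that $\bar X_j\approx t^{\xi_j}$ and $\bar Y_j\approx t^{\zeta_j}$ for every pin $j$ that has a type. Take $x_j=X_j/t^{\xi_j}$ and $y_j=Y_j/t^{\zeta_j}$.
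\end{proof}

All of the numbers $\xi_j$, $\zeta_j$ and $\xi_j-\zeta_j$ belong to
\[
E=\{0,q,2q\}\cup\{2\cdot3^j,\ 4\cdot3^j~|~0\leq j\leq6\}.
\]
Let $\theta$ be a list of parameters that includes $\varphi$. Call a vector in $\R^k$ depending on $(t,\theta)$ \emph{admissible} if its coordinates are Laurent polynomials in $t$ with coefficients rational in $\theta$, the first two have all their exponents in $E\cup-E$, and the others do not depend on $t$.

The vectors \eqref{eq-model} are admissible. So are $G_l\tilde v$ and $G_l^{-T}\tilde u$ for vectors of parameters $\tilde v$ and $\tilde u$. To check the last claim, let $H$ be the upper left $2\times2$ block of $G_l$. The last $k-2$ coordinates of $G_l^{-T}\tilde u$ are those of $\tilde u$, and the first two are $H^{-T}$ times a vector independent of $t$. The nonzero entries of $H^{-1}$ are monomials in $t$ with exponents among $0$, $-\xi_b$, $-\zeta_b$ and $\pm(\xi_b-\zeta_b)$.

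We say that a smooth function of $(t,\theta)$ \emph{has no linear term} if its $t$-derivative vanishes identically on $\{t=0\}$. Since $1\notin E$, Equations \eqref{eq-model} and \eqref{eq-alpha} show that $G_l$ and $G_l^{-1}v_j$, for $j\in N_l$, are polynomials in $t$ with no linear term.

\begin{lemma}\label{lemma-gap}
Let $B(t,\theta)$ be a matrix with $k$ columns and at least $k$ rows. Assume that its rows are admissible and that none of its $k\times k$ minors vanishes identically. Then, for generic $\theta^0$, there is a neighborhood of $(0,\theta^0)$ on which:
\begin{itemize}
\item all $k\times k$ minors of $B$ are nonzero for $t\neq0$,
\item for every set $N$ of rows, the orthogonal projection $\Pi_N(t,\theta)$ onto the column space of the submatrix $B_N$ extends smoothly to $t=0$ and has no linear term.
\end{itemize}
\end{lemma}

\begin{proof}
We first show by induction on $r$ that, if $\sigma$ is a sum of $d$ terms $\pm3^j$ with $j\geq0$ and $2\sigma\equiv\pm1\pmod{3^r}$, then $d\geq r$. This is trivial for $r=0$. Let $r\geq1$, and assume by symmetry that $2\sigma\equiv1$. After cancelling opposite terms and merging any three equal terms, the terms $\pm1$ have a sum $\sigma_0$ with $|\sigma_0|\leq2$. Reduction modulo $3$ gives $\sigma_0\in\{-1,2\}$. So $\sigma=\sigma_0+3\sigma'$, where $\sigma'$ has at most $d-1$ terms and $2\sigma'\equiv\pm1\pmod{3^{r-1}}$. This completes the induction.

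It follows that $1$ is not a sum of four elements of $E\cup-E$. Indeed, by parity, at least one of them would be $\pm q$. Every other element of $E$ is twice a sum of at most two powers of $3$. Reducing modulo $q=3^7$ would then contradict the above with $d\leq6$ and $r=7$.

Each exponent of $t$ in a $k\times k$ minor of $B$ is a sum of two elements of $E\cup-E$. Hence no two such exponents, from the same minor or from different ones, differ by $1$. Choose $\theta^0$ so that all coefficients are defined at $\theta^0$ and the lowest coefficient of each minor is nonzero there. This gives the first assertion.

If $|N|\leq k$, then $\Pi_N$ is the identity. Otherwise, choose $k$ rows $S\subset N$ whose minor has the least order $\nu$ in $t$. After division by $t^\nu$, every $k\times k$ minor of $B_N$ is a polynomial in $t$ with no linear term, and the one for $S$ is nonzero at $(0,\theta^0)$. By Cramer's Rule, $Q=B_NB_S^{-1}$ extends smoothly and has no linear term. It contains an identity submatrix of size $k$. So $\Pi_N=Q(Q^TQ)^{-1}Q^T$ also extends smoothly and has no linear term.
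\end{proof}

Next, we place the configuration inside a pattern.

\begin{definition}\label{def-carry}
A pattern \emph{carries the cusp} if there are disjoint sets of rows $I_0,\dots,I_L$, disjoint sets of columns $J_0,\dots,J_L$, and an identification of the pins with distinct further columns, such that:
\begin{enumerate}[(C1)]
\item For every $l$, the pattern induced on $I_l\times J_l$ is rigid, and every pin in $N_l$ has at least $k$ observed entries in $I_l$.
\item For $l\geq1$, the rows in $I_l$ have no observed entry in a pin outside $N_l$, or in any $J_{l'}$ with $l'\neq l$.
\item Call a column \emph{active} if it has an observed entry in $I_1\cup\dots\cup I_L$. Then all observed entries of active columns lie in the rows $I:=I_0\cup\dots\cup I_L$.
\end{enumerate}
The pins and the columns in $J_1,\dots,J_L$ are active, and those in $J_0$ are not. The remaining active columns are called \emph{loose}.
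\end{definition}

\begin{proposition}\label{prop-carry}
If $\Omega$ carries the cusp and $W$ has support $\Omega$, then $\overline{\mathcal U_W}$ contains every matrix of rank at most $k$ that vanishes on the active columns.
\end{proposition}

\begin{proof}
Let $\theta$ consist of $\varphi$ and vectors $\tilde u_i,\tilde v_j\in\R^k$ for $i\in I$ and $j\in J_0\cup\dots\cup J_L$. Give the pins the vectors \eqref{eq-model}, and set
\begin{equation}\label{eq-blocks}
u_i=G_l^{-T}\tilde u_i\quad\text{for }i\in I_l,\qquad v_j=G_l\tilde v_j\quad\text{for }j\in J_l.
\end{equation}
Let $M_l(t,\theta)$ be the matrix on $I_l\times(J_l\cup N_l)$ with entries $\langle u_i,v_j\rangle=\langle\tilde u_i,G_l^{-1}v_j\rangle$. It is a polynomial in $t$ with no linear term. Choose $\theta^0$ in the dense set where:
\begin{itemize}
\item $\varphi^0$ is nondegenerate and any $k$ of the $\tilde u_i^0$ are independent,
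\item for every $l$, the pattern on $I_l\times J_l$ recovers $[\langle\tilde u_i^0,\tilde v_j^0\rangle]$,
\item the conclusion of Lemma \ref{lemma-gap} holds for the matrix with rows $u_i$, $i\in I$.
\end{itemize}
Lemma \ref{lemma-gap} applies because the $\tilde u_i$ are free parameters. By Lemma \ref{lemma-extension} and (C1), the pattern on $I_l\times(J_l\cup N_l)$ recovers $M_l(0,\theta^0)$.

Choose arbitrary vectors for the rows outside $I$ and for the inactive columns outside $J_0$. Give the loose columns the vector $0$. By (C2) and (C3), each observed entry of $UV^T$ outside the loose columns is of one of three kinds:
\begin{enumerate}[(i)]
\item an entry of an inactive column, which does not depend on $t$,
\item an entry of some $M_l$,
\item $\langle\tilde u_i,G_l\tilde v_j\rangle$ with $i\in I_0$ and $j\in J_l$, which is a polynomial in $t$ with no linear term.
\end{enumerate}
So, for $\theta=\theta^0$, the limit $y=\lim_{t\to0}\pi(UV^T)$ exists. We claim that $y$ is a wall.

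For $z$ near $y$, apply to $z$ the recovery map of the block $I_0\times(J_0\cup N_0)$. Using $k$ fixed rows of the result, expand column $o$ in the columns $e_1,\dots,e_k$, and let $h(z)$ be the coefficient of $e_1$. Then $h$ is smooth and $h(y)=0$.

Consider any sequence $z=\pi(P)\to y$ with $P=UV^T$ of rank at most $k$. For every $l$, the submatrix of $P$ on $I_l\times(J_l\cup N_l)$ converges to $M_l(0,\theta^0)$. The case $l=0$ shows that $v_{e_1},\dots,v_{e_k}$ are eventually independent. So we may choose the factorization with $v_{e_s}=\be_s$. In block $l$, the $k$ columns that define $G_l$ have rows $G_l^Tu_i$, and these converge to the vectors $\tilde u_i^0$, which span $\R^k$. Thus $G_l$ is eventually invertible, and $G_l^{-1}v_j$ converges to its value at $(0,\theta^0)$ for each $j\in J_l\cup N_l$. By Lemma \ref{lemma-cusp}, Equations \eqref{eq-model} and \eqref{eq-blocks} eventually hold with $t\neq0$ and $(t,\theta)\to(0,\theta^0)$. In particular, $h(z)=t^2>0$.

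Now replace $t$ by $\tau$, where $|\tau|\leq|t|$. Keep $\theta$ fixed, along with the vectors of the rows outside $I$ and of the inactive columns. If a loose column is observed in the rows $N\subset I$, replace its observed part $z_j$ by $\Pi_N(\tau,\theta)z_j$. This defines a continuous curve $z(\tau)$ with $z(t)=z$ and $z(\tau)\in\cY$ for $\tau\neq0$. By (i)--(iii) and Lemma \ref{lemma-gap}, $\|z(\tau)-z(0)\|\leq C\tau^2$, where $C$ does not depend on the sequence. Also, $h(z(\tau))=\tau^2$. So $z'=z(0)$ satisfies Definition \ref{def-wall}, and the claim is proved.

Multiplying the active columns by a nonzero constant is a linear automorphism of $\R^\Omega$ that preserves $\cY$. It therefore maps walls to walls. Let the constant tend to $0$. The vectors that determine the observed entries of the inactive columns range over a dense set. Hence $\pi(M)$ is a limit of walls for every $M$ as in the statement. The unobserved entries of the data do not affect solvability, so Lemma \ref{lemma-wall} completes the proof.
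\end{proof}

\begin{proposition}\label{prop-random}
Under the assumptions of Theorem \ref{thm-main}, with probability at least $1-Ce^{-cnp}$, the pattern $\Omega$ carries the cusp with at most $(\ve+Cp)n$ active columns.
\end{proposition}

\begin{proof}
The constants $c,C>0$ depend only on $k$ and $\ve$ and may change from line to line. We may assume that $np$ exceeds any such constant, since the statement is vacuous otherwise. Set
\[
K=(L+1)k,\qquad s=\Big\lceil\frac{\ve}{2Kp}\Big\rceil+3,\qquad\delta=\frac1{2k+4}.
\]
Fix disjoint sets of rows $R_{l,a}$ of size $s$, for $0\leq l\leq L$ and $1\leq a\leq k$. Let $R$ be their union and $R^+$ the union of those with $l\geq1$. Note that
\begin{equation}\label{eq-sizes}
sp\geq c,\qquad|R|p\leq\tfrac\ve2+4Kp,\qquad(1-p)^{|R|}\geq e^{-|R|p/\ve}\geq c.
\end{equation}
Split the columns into $k+2$ groups $\cC_0,\dots,\cC_k,\cC_\ast$ of nearly equal size.

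\emph{Step 1: a supply of columns.} Consider a family of at most $K$ disjoint subsets of $R$, each of size at least $\delta s$. Say that a column \emph{fits} the family if it has exactly one observed entry in each subset and no other observed entry in $R$. By \eqref{eq-sizes}, the columns fit independently with probability at least $c$. Let $\cE$ be the event that, for every such family, each of $\cC_0,\dots,\cC_k$ contains at least $|N_0|$ fitting columns. There are at most $(K+1)^{|R|}\leq e^{C/p}$ families. By Chernoff's bound, $\cE$ fails with probability at most $Ce^{C/p-cn}$, which is at most $Ce^{-cn/2}$ since $np$ is large.

\emph{Step 2: rigid blocks.} Assume $\cE$. Fix $l$ and any set $F$ of at most $\delta s$ rows. Start with $R_a=R_{l,a}\setminus F$ for $1\leq a\leq k$. Let $J_{a,g}$ be the set of columns in $\cC_g$ with two observed entries in $R_a$, one in each other $R_{a'}$, and no further observed entry in $R$. As long as some $J_{a,g}$ is a disconnected multigraph on $R_a$, delete a smallest component from $R_a$, charge its rows to $(a,g)$, and update all the sets $J_{a,g}$.

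We claim that fewer than $\delta s$ rows are ever charged to any pair. If not, consider the first deletion after which the set $X$ charged to some $(a,g)$ has size at least $\delta s$. Before this deletion, each $R_{a'}$ has at least $s-(k+2)\delta s=s/2$ rows. After it, each has at least $s/4\geq\delta s$ rows. By $\cE$, some column in $\cC_g$ fits the family $X,R_1,\dots,R_k$. Let $i\in X$ and $i'\in R_a$ be its observed rows in these two sets. When $i$ was deleted, this column was an edge of $J_{a,g}$ joining $i$ and $i'$. So $i'$ was deleted with $i$, a contradiction.

The process therefore stops with $|R_a|\geq s/2\geq2$ for all $a$. By Lemma \ref{lemma-rigid}, the rows $\bigcup R_a$ and the columns $\bigcup J_{a,g}$ form a rigid block. We call the final sets $R_a$ its classes. The rows of the block avoid $F$, and its columns have no observed entry in the other rows of $R$.

\emph{Step 3: poorly observed rows.} Apply Step 2 with $l=0$ and $F=\emptyset$, making all choices by a fixed rule. The resulting block $I_0'\times J_0'$, like the event $\cE$, depends only on the columns in $\cC_0,\dots,\cC_k$. An \emph{anchor} of a row $i\notin I_0'$ is a column in $\cC_\ast$ that is observed in row $i$, in each class of $I_0'$, and in no row of $R^+\setminus\{i\}$. Call such a row \emph{bad} if it has fewer than $k$ anchors.

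Condition on the columns in $\cC_0,\dots,\cC_k$, with $\cE$ holding, and on any one further column. By \eqref{eq-sizes}, the remaining columns are anchors of $i$ independently with probability at least $cp$. So the conditional probability that $i$ is bad is at most $Ce^{-cnp}$. Let $F$ be the set of rows in $R^+$ that are bad or share an observed column with a bad row. Summing over the possible bad rows and shared columns, we get
\[
\mathbb{E}(|F|\,\mathbf 1_{\cE})\leq|R|\,(1+mnp^2)\,Ce^{-cnp}.
\]
Since $|R|=Ks$ and $mnp^2\leq(np)^2/\ve$, Markov's inequality shows that $\cE$ holds and $|F|\leq\delta s$ with probability at least $1-Ce^{-cnp}$. Assume this from now on.

\emph{Step 4: assembly.} For each $l\geq1$, apply Step 2 with this $F$ to get $I_l\times J_l$. For each pin $j$, choose a column in $\cC_0$ that fits the family formed by the classes of $I_0'$ and the classes of those $I_l$, $l\geq1$, with $j\in N_l$. By $\cE$, these columns can be chosen distinct. They lie in no block, since they have at most one observed entry in each class.

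Let $I_0$ consist of all rows outside $I_1\cup\dots\cup I_L$ that are not bad. Let $J_0$ consist of $J_0'$ and the anchors of the rows in $I_0\setminus I_0'$. Appending to $I_0'\times J_0'$ first these anchors and then these rows, we see from Lemma \ref{lemma-extension} that $I_0\times J_0$ is rigid. So (C1) holds. These anchors have no observed entry in $I_1\cup\dots\cup I_L$, and the rest of (C2) holds by construction. The rows outside $I_0\cup\dots\cup I_L$ are bad, so (C3) follows from the definition of $F$.

Finally, every active column has an observed entry in $R$. By \eqref{eq-sizes} and Hoeffding's inequality, there are at most $(\ve+4Kp)n$ such columns with probability at least $1-e^{-\ve^2n/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The first assertion follows from Propositions \ref{prop-carry} and \ref{prop-random}, with $J^\ast$ the set of active columns. The set $\mathcal U_W$ is nonempty because its closure contains the zero matrix.

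For the second assertion, view $\Omega$ as a bipartite graph. It is a subgraph of a subcritical random graph $G(m+n,p)$. So, with probability tending to $1$, each component has at most one cycle \cite[Chapter 5]{JLR}. The vertices can then be ordered so that each has at most $2\leq k$ earlier neighbors. Take $A$ with independent Gaussian entries, and choose the vectors $u_i,v_j$ in this order. Each new vector has to satisfy at most two equations $\langle u_i,v_j\rangle=a_{i,j}$. Take the solution of least norm, and add an independent standard Gaussian vector in the space of homogeneous solutions. By induction, the equations are almost surely linearly independent, and the new vector has a density in $\R^k$ given the earlier ones. Hence, for almost every $A$, there is a $P$ of rank at most $k$ with $\pi(P)=\pi(A)$.
\end{proof}

\section{An Application: Principal Component Analysis with Missing Entries}\label{sec-PCA}

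\subsection{The Sampling Model}
Let $\Gamma$ be a positive definite $n\times n$ matrix and $\varrho$ a probability law on the subsets of $[n]$. Draw $m$ independent rows from the Gaussian law $\mathcal N(0,\Gamma)$. Draw their sets of observed coordinates from $\varrho$, independently of each other and of the rows. Thus the entries are missing completely at random. Least-squares principal component analysis is Problem \ref{prob-WLRA} with equal weights on the observed entries.

\begin{theorem}\label{thm-PCA}
For every $k\geq2$, there is an $n_0$ such that the following hold for every fixed $n\geq n_0$.
\begin{enumerate}
\item There is a nonempty open set of pairs $(\Gamma,\varrho)$ for which Problem \ref{prob-WLRA} has a solution with probability at most $Ce^{-cm}$. Here $c,C>0$ depend on the pair.
\item Suppose that $\Gamma$ is the identity and $\varrho$ gives positive probability to every subset, as it does when entries are observed independently with a fixed probability $0<p<1$. Then
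\[
\liminf_{m\to\infty}\ \mathbb{P}(\text{Problem \ref{prob-WLRA} has no solution})>0.
\]
\end{enumerate}
\end{theorem}

For $V\in\R^{n\times k}$ and nonempty $N\subset[n]$, let $\Pi_N(V)$ be the orthogonal projection onto the column space of the submatrix $V_N$. For a tuple $S=(S_N)$ of symmetric matrices $S_N\in\R^{N\times N}$, define
\[
f_S(V)=\sum_N\tr(S_N\Pi_N(V)).
\]
Let $\hat S_N$ be the sum of $aa^T$ over the observed parts $a$ of the rows that are observed exactly on $N$. With unit weights, $\min_U\hat F(UV^T)=\sum_N\tr\hat S_N-f_{\hat S}(V)$. So Problem \ref{prob-WLRA} has a solution if and only if $f_{\hat S}$ attains its supremum. In this section, $\mathrm{Id}$ denotes an identity matrix of the appropriate size.

\subsection{An Open Set of Second Moments}
Let $n_0=|N_0|+(L+1)k$. Partition $[n]$ into the pins, sets $J_0,\dots,J_L$ of size $k$, and $n-n_0$ extra columns. Add the extra columns to $N_0$, and set $T_l=J_l\cup N_l$ for $0\leq l\leq L$.

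\begin{proposition}\label{prop-moments}
There is a symmetric $n\times n$ matrix $\Gamma'$ with the following property. Let $S^0_N$ be the principal submatrix $\Gamma'_N$ if $N\in\{T_0,\dots,T_L\}$, and $0$ otherwise. Then $S^0$ has an open neighborhood $\mathcal O$ such that, for every $S\in\mathcal O$ and all numbers $c_N\geq0$, the function $f_{(S_N+c_N\mathrm{Id})}$ does not attain its supremum.
\end{proposition}

\begin{proof}
Let $V(t,\theta)$ have the rows \eqref{eq-model} at the pins, the rows $G_l\tilde v_j$ for $j\in J_l$, and free vectors at the extra columns. Here $\theta$ collects $\varphi$, the $\tilde v_j$ and the free vectors. The rows are admissible. No $k\times k$ minor vanishes identically, since for $t\neq0$ the rows other than $\be_1,\dots,\be_k$ are generic up to scale. Fix a generic $\theta^0$ as in Lemma \ref{lemma-gap}. Then
\[
F_S(t,\theta):=\sum_N\tr(S_N\Pi_N(t,\theta))
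\]
is smooth near $(0,\theta^0)$, has no linear term, and equals $f_S(V(t,\theta))$ for $t\neq0$.

Write $\Pi_l=\Pi_{T_l}$ and $\Pi_l^0=\Pi_l(0,\theta^0)$, and set $\Delta(V)=\sum_l\|\Pi_l(V)-\Pi_l^0\|_F^2$. The range of $\Pi_l^0$ is the column space of the matrix whose rows are the values of $G_l^{-1}v_j$ at $(0,\theta^0)$, for $j\in T_l$. It is a graph over the $k$ coordinates that define $G_l$, and so are all nearby subspaces. Thus, if $\Delta(V)\to0$, then each $G_l$ is eventually invertible and the vectors $G_l^{-1}v_j$ converge to those values. Lemma \ref{lemma-cusp} now gives:
\begin{itemize}
\item[($\ast$)] If $\Delta(V)\to0$ along a sequence, then eventually $V=V(t,\theta)$ up to right multiplication by an invertible matrix, with $t\neq0$ and $(t,\theta)\to(0,\theta^0)$.
\end{itemize}

Since $\theta^0$ is generic, the range of $\Pi_l^0$ is also a graph over $J_l$. Listing $J_l$ first, write it as the column space of $\left[\begin{smallmatrix}\mathrm{Id}\\B_l^T\end{smallmatrix}\right]$. Its orthogonal complement is the column space of $C_l=\left[\begin{smallmatrix}-B_l\\\mathrm{Id}\end{smallmatrix}\right]$. Define
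\[
H_l=\begin{bmatrix}\mathrm{Id}-B_lB_l^T&B_l\\B_l^T&0\end{bmatrix}.
\]
Then $H_l$ is the identity on the range of $\Pi_l^0$, and $H_lC_l=-C_lB_l^TB_l$. So $H_l=\Pi_l^0-Q_l$, where $Q_l$ is positive semidefinite and $Q_l\Pi_l^0=0$. For any orthogonal projection $\Pi$ of rank at most $k$,
\begin{equation}\label{eq-growth}
\tr(H_l(\Pi_l^0-\Pi))=k-\tr(\Pi_l^0\Pi)+\tr(Q_l\Pi)\geq\tfrac12\|\Pi-\Pi_l^0\|_F^2.
\end{equation}
Note that $C_l^T\Pi C_l=C_l^T(\Pi-\Pi_l^0)^2C_l$. So the left side of \eqref{eq-growth} is also $O(\|\Pi-\Pi_l^0\|_F^2)$ when $\rank\Pi=k$.

Writing the range of $\Pi_0$ as a graph over $e_1,\dots,e_k$ shows that $X_o$ is a smooth function of $\Pi_0$ near $\Pi_0^0$. Hence there is a symmetric matrix $D$ with
\begin{equation}\label{eq-D}
t^2=\tr\big(D(\Pi_0(t,\theta)-\Pi_0^0)\big)+O\big(\|\Pi_0(t,\theta)-\Pi_0^0\|_F^2\big).
\end{equation}
Adding $C_0D'C_0^T$ to $D$, with $D'$ symmetric, preserves \eqref{eq-D} and adds $D'$ to the block $N_0\times N_0$. So we may assume that this block of $D$ vanishes. By ($\ast$) and \eqref{eq-D}, there is a $K>0$ with $\tr(D(\Pi_0(V)-\Pi_0^0))\geq-K\Delta(V)$ whenever $\Delta(V)$ is small. After enlarging $K$, this holds for all $V$. Let $s=\frac1{4K}$.

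The matrices $H_0-sD,H_1,\dots,H_L$ all vanish on pairs of indices from $N_0$, and distinct sets $T_l$ meet only inside $N_0$. So they are the principal submatrices on $T_0,\dots,T_L$ of a single symmetric matrix $\Gamma'$. For the corresponding $S^0$, Inequality \eqref{eq-growth} gives
\begin{equation}\label{eq-global}
F_{S^0}(0,\theta^0)-f_{S^0}(V)\geq\tfrac14\Delta(V)\quad\text{for all }V.
\end{equation}
Since $\Pi_l(t,\theta^0)-\Pi_l^0=O(t^2)$, we also have $F_{S^0}(t,\theta^0)=F_{S^0}(0,\theta^0)-st^2+O(t^4)$. So $\partial_t^2F_S<0$ for $(S,t,\theta)$ near $(S^0,0,\theta^0)$. As $F_S$ has no linear term, it follows that, near this point,
\begin{equation}\label{eq-strict}
F_S(t,\theta)<F_S(0,\theta)\quad\text{for }t\neq0.
\end{equation}

Suppose that, along some sequence $S\to S^0$, there are numbers $c_N\geq0$ and maximizers $V$ of
\[
f_{(S_N+c_N\mathrm{Id})}(V)=f_S(V)+\sum_Nc_N\rank V_N.
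\]
For $\tau\neq0$, all submatrices $V(\tau,\theta)_N$ have the largest possible rank. So $f_S(V)\geq F_S(\tau,\theta)$, and by continuity $f_S(V)\geq F_S(0,\theta)$, for all $\theta$ in a fixed neighborhood of $\theta^0$. Since $f_S\to f_{S^0}$ uniformly, \eqref{eq-global} gives $\Delta(V)\to0$. By ($\ast$), $f_S(V)=F_S(t,\theta)$ with $t\neq0$ and $(t,\theta)\to(0,\theta^0)$. This contradicts \eqref{eq-strict}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-PCA}]
(1) Choose $b>0$ so that $\Gamma'+b\,\mathrm{Id}$ is positive definite. Consider the open set of pairs $(\Gamma,\varrho)$ for which the tuple $\big((L+1)\varrho(N)(\Gamma_N-b\,\mathrm{Id})\big)_N$ lies in $\mathcal O$. It contains the pair with $\Gamma=\Gamma'+b\,\mathrm{Id}$ and $\varrho$ uniform on $\{T_0,\dots,T_L\}$. For any pair in this set, that tuple is the mean of
\[
\Big(\tfrac{L+1}m\hat S_N-(L+1)\varrho(N)\,b\,\mathrm{Id}\Big)_N.
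\]
This is an average of $m$ independent, identically distributed random vectors with a finite exponential moment. By Chernoff's bound, it lies in $\mathcal O$ with probability at least $1-Ce^{-cm}$. In that event, $f_{\hat S}$ has no maximizer by Proposition \ref{prop-moments}.

(2) By the Central Limit Theorem, $\big(m^{-1/2}(\hat S_N-m\varrho(N)\,\mathrm{Id})\big)_N$ converges in law to a Gaussian vector. This vector is nondegenerate, because every $N$ has positive probability and no nonzero quadratic form in a standard Gaussian vector is almost surely constant. So the limit law gives positive mass to the open set $\mathcal O$. The Portmanteau Theorem and Proposition \ref{prop-moments}, with $c_N=\sqrt m\,\varrho(N)$, complete the proof.
\end{proof}

\section{Consequences for Confined Stochastic Gradient Descents}\label{sec-SGD}

We return to the algorithm of \cite{YXW}. It runs on $\mathcal M=V_k(\R^m)\times\R^k\times V_k(\R^n)$, where $V_k$ denotes a Stiefel manifold, with a retraction $R$. The point $x=(U,\mathbf x,V)$ represents $P=U\operatorname{diag}(\mathbf x)V^T$. Normalize the weights to sum to $1$. For $\lambda=0$, the cost $G(x)=\hat F(P)$ is the mean of $g_{i,j}(x)=(a_{i,j}-p_{i,j})^2$ when $(i,j)$ is drawn with probability $w_{i,j}$.

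A $\kappa$-confinement \cite[Definition 2.5]{YXW} provides a compact set $K_1\subset\mathcal M$ such that
\begin{equation}\label{eq-confined}
R_x(-s\nabla g_{i,j}(x))\in K_1\quad\text{for all }x\in K_1,\ (i,j)\in\Omega\text{ and }s\in[0,\kappa].
\end{equation}
This is the induction step in the proof of \cite[Lemma 2.9]{YXW}. The following proposition applies to all the unsolvable data produced by Theorems \ref{thm-main} and \ref{thm-PCA}.

\begin{proposition}\label{prop-SGD}
Assume that $A$ is unsolvable, and let $G^\ast=\inf G$. Then there is a $\delta>0$ such that:
\begin{enumerate}
\item Every stationary point $x$ of $G$ satisfies $G(x)\geq G^\ast+\delta$.
\item For every $\kappa>0$ and every retraction $R$, we have $G\geq G^\ast+\delta$ on each compact set that satisfies \eqref{eq-confined}.
\end{enumerate}
Moreover, if $P_\lambda$ minimizes $\hat F(P)+\lambda\|P\|_F^2$ subject to $\rank P\leq k$, then $\|P_\lambda\|_F\to\infty$ as $\lambda\to0^+$.
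\end{proposition}

\begin{proof}
By the semialgebraic Sard Theorem \cite[Theorem 9.6.2]{BCR}, $G$ has finitely many critical values. Since $G^\ast$ is not a value of $G$, this proves (1).

For (2), let $x$ minimize $G$ on such a set $K_1$. If $\nabla G(x)\neq0$, then $\langle\nabla G(x),\nabla g_{i,j}(x)\rangle>0$ for some $(i,j)\in\Omega$. A short step along $-\nabla g_{i,j}(x)$ then decreases $G$ and stays in $K_1$, which is impossible. So $x$ is stationary, and (1) applies.

Finally, a finite limit point of $P_\lambda$ as $\lambda\to0^+$ would solve Problem \ref{prob-WLRA}.
\end{proof}

\begin{thebibliography}{YXW25}

\bibitem[BCR98]{BCR}
Jacek Bochnak, Michel Coste, and Marie-Fran\c{c}oise Roy.
\newblock {\em Real Algebraic Geometry}.
\newblock Springer, 1998.

\bibitem[Con05]{Connelly}
Robert Connelly.
\newblock Generic global rigidity.
\newblock {\em Discrete Comput. Geom.}, 33(4):549--563, 2005.

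\bibitem[dSL08]{dSL}
Vin de~Silva and Lek-Heng Lim.
\newblock Tensor rank and the ill-posedness of the best low-rank approximation problem.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 30(3):1084--1127, 2008.

\bibitem[GG11]{GG}
Nicolas Gillis and Fran\c{c}ois Glineur.
\newblock Low-rank matrix approximation with weights or missing data is {NP}-hard.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 32(4):1149--1165, 2011.

\bibitem[GHT10]{GHT}
Steven~J. Gortler, Alexander~D. Healy, and Dylan~P. Thurston.
\newblock Characterizing generic global rigidity.
\newblock {\em Amer. J. Math.}, 132(4):897--939, 2010.

\bibitem[GZ79]{GZ}
K.~Ruben Gabriel and S.~Zamir.
\newblock Lower rank approximation of matrices by least squares with any choice of weights.
\newblock {\em Technometrics}, 21(4):489--498, 1979.

\bibitem[J{\L}R00]{JLR}
Svante Janson, Tomasz {\L}uczak, and Andrzej Ruci\'nski.
\newblock {\em Random Graphs}.
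\newblock Wiley, 2000.

\bibitem[KLM23]{KLM}
Michael Krivelevich, Alan Lew, and Peleg Michaeli.
\newblock Rigid partitions: from high connectivity to random graphs, 2023.
\newblock arXiv:2311.14451.

\bibitem[KTT15]{KTT}
Franz~J. Kir\'aly, Louis Theran, and Ryota Tomioka.
\newblock The algebraic combinatorial approach for low-rank matrix completion.
\newblock {\em J. Mach. Learn. Res.}, 16:1391--1436, 2015.

\bibitem[Mn\"e88]{Mnev}
N.~E. Mn\"ev.
\newblock The universality theorems on the classification problem of configuration varieties and convex polytopes varieties.
\newblock In {\em Topology and Geometry: Rohlin Seminar}, volume 1346 of {\em Lecture Notes in Math.}, pages 527--543. Springer, 1988.

\bibitem[QML20]{QML}
Yang Qi, Mateusz Micha{\l}ek, and Lek-Heng Lim.
\newblock Complex best $r$-term approximations almost always exist in finite dimensions.
\newblock {\em Appl. Comput. Harmon. Anal.}, 49(1):180--207, 2020.
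\newblock arXiv:1711.11269.

\bibitem[SC10]{SC}
Amit Singer and Mihai Cucuringu.
\newblock Uniqueness of low-rank matrix completion by rigidity theory.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 31(4):1621--1641, 2010.

\bibitem[TTV19]{TTV}
Jared Tanner, Andrew Thompson, and Simon Vary.
\newblock Matrix rigidity and the ill-posedness of robust {PCA} and matrix completion.
\newblock {\em SIAM J. Math. Data Sci.}, 1(3):537--554, 2019.

\bibitem[YXW25]{YXW}
Peiqi Yang, Conglong Xu, and Hao Wu.
\newblock Adaptive stochastic gradient descents on manifolds with an application on weighted low-rank approximation, 2025.
\newblock arXiv:2503.11833.

\end{thebibliography}

\end{document}
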